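\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\O{\mathcal{O}}
\def\bfn{{\bf n}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\v{\medskip}
\def\endproof{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf A Short Proof of the Maximum Principle\\ for Moving Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set $\Omega(t)\subset\R^2$ is steered by the inward normal speed of its boundary, so as to minimize its area plus a $\C^1$ nondecreasing function of a convex control effort. Bressan, Chiri and Salehi proved a Pontryagin maximum principle for optimal motions whose boundary is a closed curve admitting a $\C^2$ parameterization by orthogonal trajectories. We give a short proof of this theorem. The needle variations and their linearized evolution are replaced by a convex variation of the speed, followed by an exchange of the order of integration. For a $\C^{1,1}$ parameterization, the same proof yields the principle along almost every trajectory. In the $\C^2$ case we also recover the version with a bound on the total effort.
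\end{abstract}

\section{Introduction}
\label{s:1}

Consider an invasive population which occupies a region $\Omega(t)\subset\R^2$ and, if left alone, spreads in all directions with constant speed. By treating the edge of this region one can slow the front down, or drive it back. Starting from a controlled reaction-diffusion equation, Bressan, Chiri and Salehi \cite{BCS1} derived a model where the control is the inward normal speed $\beta$ of the boundary, and where imposing this speed takes an effort $E(\beta)$ per unit length. In \cite{BCS2} they studied the following problem.

\begin{itemize}
\item[{\bf (OP)}] {\bf Optimization Problem.} {\it Fix $T>0$, constants $c_1,c_2\geq 0$, and a bounded set $\Omega_0\subset\R^2$. Among all motions $t\mapsto\Omega(t)$ with $\Omega(0)=\Omega_0$, minimize
\begin{equation}\label{J}
J(\Omega)~=~\int_0^T\phi\bigl(\E(t)\bigr)\,dt+c_1\int_0^T m_2\bigl(\Omega(t)\bigr)\,dt+c_2\,m_2\bigl(\Omega(T)\bigr).
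\end{equation}
Here $m_2$ is the area, and $\E(t)\doteq\int_{\partial\Omega(t)}E(\beta)\,d\sigma$ is the total effort at time $t$.}
\end{itemize}
Our hypotheses on the two cost functions are these.
\begin{itemize}
\item[{\bf (A1)}] {\it The function $E:\R\to\R_+$ is convex. For some $\beta_0<0$, it vanishes on $]-\infty,\beta_0]$, while on $]\beta_0,+\infty[$ it is positive and continuously differentiable.}
\item[{\bf (A2)}] {\it The function $\phi:\R_+\to\R_+$ is nondecreasing and continuously differentiable.}
\end{itemize}

\begin{remark}{\rm
The maximum principle in \cite{BCS2} is stated under stronger assumptions. There $E$ is also $\C^2$ on $]\beta_0,+\infty[$, is bounded below by $a(\beta-\beta_0)$ with $a>0$, and satisfies $E(\beta)\geq\beta E'(\beta)$ for $\beta>0$. Moreover, $\phi$ is convex and superlinear. We shall not need these properties.}
\end{remark}

The main result of \cite{BCS2}, Theorem~5.1 in that paper, concerns an optimal motion whose boundary has a $\C^2$ parameterization. It states that at each boundary point the optimal speed minimizes $b\mapsto\lambda E(b)-Yb$, where $\lambda=\phi'(\E)$ and $Y$ solves a linear adjoint equation. In the original proof, the speed is changed on a rectangle of size $\ve^4\times\ve$, bordered by layers of width $\ve^2$. The resulting displacement is propagated by a linear ODE, designed to leave the later effort almost unchanged. The errors are estimated on three portions of the boundary and on two time intervals, and a duality identity then brings in $Y$.

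Our aim is a proof which needs none of these constructions. We add $\ve h$ to the speed, and simply displace the boundary by the time integral of $\ve h$. The later effort is allowed to change, and this change is collected in an explicit integral $P$. Convexity of $E$ and Fubini's theorem show that the optimal speed minimizes $\lambda E(b)-Pb$. {\it This minimality itself implies that $P$ solves the adjoint equation}, so that $P=Y$. The curvature is never differentiated, and the corner of $E$ at $\beta_0$ requires no estimate of its own.

Section~\ref{s:2} fixes the setting and computes the effect of a normal displacement on area and effort. The maximum principle is stated and proved in Section~\ref{s:3}. Section~\ref{s:4}, which is not needed for the main theorem, applies the same argument to the problem with a bound on the total effort. As in \cite{BCS2}, the regularity of the optimal boundary is a hypothesis. We do not revisit the results of that paper on existence and on corners.

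The closest later works are \cite{B,BMS}, where needle variations are again the starting point. The survey \cite{B} states the principle for $\C^{1,1}$ parameterizations, noting that this takes additional work. In \cite{BMS}, necessary conditions are proved at this regularity for $E(\beta)=\max\{0,1+\beta\}$, with a bound on the effort and with geographical barriers, which we do not consider. For convex initial sets, optimal motions are characterized in \cite{BBC}. The adjoint equation, and the use of normal displacements with their first order expansions, come from \cite{BCS2}. Our other tools are classical: convex variations of a control \cite{Li}, du Bois-Reymond's integrated form of the Euler equation \cite{Ce}, and multipliers obtained by separation of convex sets \cite{Lu}. What is new is the way they are combined to prove this theorem.

\section{Preliminaries}
\label{s:2}

Let $S$ be the unit circle, with angular variable $\xi$, and set $Q\doteq[0,T]\times S$. For vectors in the plane we write $(v_1,v_2)^\perp=(-v_2,v_1)$ and $v\times w=\la v^\perp,w\ra$.

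We call $t\mapsto\Omega(t)$ a {\it Lipschitz motion} if $\Omega(t)$ is the region enclosed by a counterclockwise curve $z(t,\cdot)$, where $z:Q\to\R^2$ is Lipschitz continuous and, for some $c>0$,
\begin{equation}\label{emb}
|z(t,\xi)-z(t,\xi')|~\geq~c\,|\xi-\xi'|\qquad\hbox{for all }t,\xi,\xi'.
\end{equation}
The inner normal is then $z_\xi^\perp/|z_\xi|$, and
\begin{equation}\label{AE}
m_2\bigl(\Omega(t)\bigr)=\frac12\int_S z\times z_\xi\,d\xi,\qquad\quad
\E(t)=\int_S E\left(\frac{\la z_t,z_\xi^\perp\ra}{|z_\xi|}\right)|z_\xi|\,d\xi,
\end{equation}
the second identity holding for a.e.~$t$. Such a motion sweeps out a bounded set of finite perimeter in space-time, on which the relaxed cost of \cite{BCS2} reduces to (\ref{J}) by the area formula. Optimality will only be tested against Lipschitz motions.

On the optimal motion we assume:
\begin{itemize}
\item[{\bf (A3)}] {\it There is a map $x\in\C^{1,1}(Q;\R^2)$ with $x_\xi\neq0$ such that, for every $t$, the curve $x(t,\cdot)$ is a one-to-one counterclockwise parameterization of the boundary of the bounded region $\Omega(t)$. Moreover $x_t=\beta\,\bfn$, where $\bfn$ is the unit inner normal.}
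\end{itemize}
The setting of \cite{BCS2} is the case $x\in\C^2(Q;\R^2)$; see Remark~5.2 there. Define the length element, the unit tangent, and the curvature by
\[
\rho\doteq|x_\xi|,\qquad \tau\doteq x_\xi/\rho,\qquad \omega\doteq\la\bfn^\perp,\bfn_\xi\ra/\rho .
\]
Then $\bfn=\tau^\perp$ and $\bfn^\perp=-\tau$. The functions $\rho,1/\rho,\tau,\bfn,\beta$ are Lipschitz continuous, and $\omega$ is bounded. Since $|\bfn|=1$ and $x_{\xi t}=(\beta\bfn)_\xi$, a.e.~on $Q$ one has
\begin{equation}\label{frame}
\bfn_\xi=-\omega\rho\,\tau,\qquad \la\bfn_t,\bfn\ra=0,\qquad \rho_t=\la\tau,x_{\xi t}\ra=-\beta\omega\rho .
\end{equation}

Given a Lipschitz function $h:Q\to\R$, consider the displaced curves
\begin{equation}\label{X}
x^\ve~\doteq~x+\ve X\bfn,\qquad\hbox{where}\qquad X(t,\xi)~\doteq~\int_0^t h(s,\xi)\,ds,
\end{equation}
and the quantities
\[
A_h(t)\doteq\int_S X\rho\,d\xi,\qquad\quad
G_h(t)\doteq\int_S\bigl[E(\beta+h)-E(\beta)-E(\beta)\,\omega X\bigr]\rho\,d\xi .
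\]
Below, the constants implicit in $\O(\cdot)$ may depend on $h$, but not on $t,\xi,\ve$.

\begin{lemma}\label{l:21}
Assume {\bf (A1)} and {\bf (A3)}. For small $\ve>0$, the curves $x^\ve(t,\cdot)$ define a Lipschitz motion $\Omega^\ve$ with $\Omega^\ve(0)=\Omega(0)$. Its area and total effort satisfy
\begin{align}
m_2\bigl(\Omega^\ve(t)\bigr)&=m_2\bigl(\Omega(t)\bigr)-\ve A_h(t)+\O(\ve^2)&&\hbox{for every }t,\label{area}\\
\E^\ve(t)&\leq\E(t)+\ve\,G_h(t)+\O(\ve^2)&&\hbox{for a.e. }t.\label{eff}
\end{align}
If $x\in\C^2$ and $h\in\C^1$, then $x^\ve\in\C^1$ and (\ref{eff}) holds for every $t$.
\end{lemma}

\noindent{\bf Proof.} {\bf 1.} By {\bf (A3)} and compactness, $x$ satisfies (\ref{emb}). Since $X\bfn$ is Lipschitz, so does $x^\ve$ for small $\ve$. Moreover $X(0,\cdot)=0$. An integration by parts gives
\[
\frac12\int_S x^\ve\times x^\ve_\xi\,d\xi~=~\frac12\int_S x\times x_\xi\,d\xi+\ve\int_S X\,\bfn\times x_\xi\,d\xi+\O(\ve^2).
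\]
The left side is thus positive, so the orientation is preserved. Since $\bfn\times x_\xi=-\rho$, we obtain (\ref{area}).
\v

\noindent{\bf 2.} By (\ref{frame}),
\[
x^\ve_\xi=\rho\,(1-\ve\omega X)\,\tau+\ve X_\xi\,\bfn,\qquad\quad
x^\ve_t=(\beta+\ve h)\,\bfn+\O(\ve)\,\tau .
\]
Hence $|x^\ve_\xi|=\rho\,(1-\ve\omega X)+\O(\ve^2)$, and the new inner normal has the form $\bigl(1+\O(\ve^2)\bigr)\bfn+\O(\ve)\,\tau$. The new normal speed is therefore $\beta^\ve=\beta+\ve h+\O(\ve^2)$. As $E$ is convex, and in particular locally Lipschitz,
\[
E(\beta^\ve)~\leq~E(\beta)+\ve\bigl[E(\beta+h)-E(\beta)\bigr]+\O(\ve^2).
\]
Multiplying by $|x^\ve_\xi|$ and integrating over $S$ we obtain (\ref{eff}). If $x\in\C^2$ and $h\in\C^1$, then $\bfn$ and $X$ are $\C^1$, and these computations are valid at every point.
\endproof

\section{Necessary conditions for optimality}
\label{s:3}

Define
\[
\kappa(b)\doteq\frac{E(b)}{E'(b)}\quad\hbox{if }b>\beta_0,\qquad\qquad \kappa(b)\doteq0\quad\hbox{if }b\leq\beta_0 .
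\]
Convexity yields $0<\kappa(b)\leq b-\beta_0$ for $b>\beta_0$, so $\kappa$ is the continuous extension of the quotient $E/E'$. Following \cite{BCS2}, let the adjoint function $Y$ be the solution of
\begin{equation}\label{adj}
Y_t~=~\bigl(\beta-\kappa(\beta)\bigr)\,\omega\,Y-c_1,\qquad\qquad Y(T,\xi)=c_2 .
\end{equation}
For a.e.~$\xi$ this is a linear ODE with a bounded coefficient $g\doteq(\beta-\kappa(\beta))\,\omega$. Its unique absolutely continuous solution is
\begin{equation}\label{Yf}
Y(t,\xi)~=~c_2\,e^{-\int_t^T g(r,\xi)\,dr}+c_1\int_t^T e^{-\int_t^s g(r,\xi)\,dr}\,ds~\geq~0 .
\end{equation}
When $x\in\C^2$, the function $Y$ is defined and continuous on all of $Q$.

The next theorem contains Theorem~5.1 of \cite{BCS2}, together with the $\C^{1,1}$ version stated in \cite{B}.

\begin{theorem}\label{t:31}
Assume {\bf (A1)-(A2)}, and let $t\mapsto\Omega(t)$ be an optimal solution of {\bf (OP)} which satisfies {\bf (A3)}. Set $\lambda(t)\doteq\phi'(\E(t))$, and let $Y$ be given by (\ref{adj}). Then, for a.e.~$\xi\in S$ and every $t\in[0,T]$,
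\begin{equation}\label{PMP}
\lambda(t)\,E\bigl(\beta(t,\xi)\bigr)-Y(t,\xi)\,\beta(t,\xi)~=~\min_{b\geq\beta_0}\,\Big\{\lambda(t)\,E(b)-Y(t,\xi)\,b\Big\}.
\end{equation}
If $x\in\C^2$, then (\ref{PMP}) holds at every point $(t,\xi)\in Q$.
\end{theorem}

\noindent{\bf Proof.} {\bf 1.} Let $h$ be Lipschitz. Since $\phi$ is nondecreasing and $\C^1$, by (\ref{eff}) we have
\[
\phi\bigl(\E^\ve(t)\bigr)~\leq~\phi\bigl(\E(t)\bigr)+\ve\,\lambda(t)\,G_h(t)+o(\ve),
\]
uniformly for a.e.~$t$. Insert this bound and (\ref{area}) in the inequality $J(\Omega^\ve)\geq J(\Omega)$. Dividing by $\ve$ and letting $\ve\to0+$, we find
\begin{equation}\label{VI}
\int_0^T\lambda\,G_h\,dt~\geq~c_1\int_0^T A_h\,dt+c_2\,A_h(T).
\end{equation}

\noindent{\bf 2.} Define a bounded function $P$ by
\begin{equation}\label{P}
\rho(t,\xi)\,P(t,\xi)~\doteq~c_2\,\rho(T,\xi)+\int_t^T\Big[\bigl(c_1+\lambda E(\beta)\,\omega\bigr)\rho\Big](s,\xi)\,ds .
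\end{equation}
Since $X=\int_0^t h\,ds$, Fubini's theorem gives
\[
\iint_Q\bigl(c_1+\lambda E(\beta)\,\omega\bigr)X\rho\,d\xi\,dt+c_2\int_S (X\rho)(T,\xi)\,d\xi~=~\iint_Q Ph\,\rho\,d\xi\,dt .
\]
Thus (\ref{VI}) reads
\[
\iint_Q\Big\{\lambda\bigl[E(\beta+h)-E(\beta)\bigr]-Ph\Big\}\rho\,d\xi\,dt~\geq~0 .
\]
Choose $h=\psi\,(b-\beta)$, with $b\in\R$ and $\psi\in\C^1(Q;[0,1])$. By convexity, $E(\beta+h)-E(\beta)\leq\psi\,[E(b)-E(\beta)]$. Since $\lambda\geq0$, it follows that
\[
\iint_Q\psi\,\Big\{\bigl[\lambda E(b)-Pb\bigr]-\bigl[\lambda E(\beta)-P\beta\bigr]\Big\}\rho\,d\xi\,dt~\geq~0 .
\]
As $\psi$ is arbitrary, the expression in braces is nonnegative almost everywhere. Letting $b$ range over the rationals, we conclude that at a.e.~point of $Q$
\begin{equation}\label{min}
\lambda E(\beta)-P\beta~\leq~\lambda E(b)-Pb\qquad\hbox{for all }b\in\R .
\end{equation}

\noindent{\bf 3.} We claim that $P=Y$. At every point where (\ref{min}) holds, one has
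\begin{equation}\label{key}
\lambda E(\beta)~=~\kappa(\beta)\,P .
\end{equation}
Indeed, if $\beta>\beta_0$ then minimality gives $\lambda E'(\beta)=P$, while if $\beta\leq\beta_0$ both sides vanish. Now differentiate (\ref{P}) in time. Using $\rho_t=-\beta\omega\rho$ and then (\ref{key}), we obtain
\[
P_t~=~\beta\omega P-\lambda E(\beta)\,\omega-c_1~=~\bigl(\beta-\kappa(\beta)\bigr)\,\omega\,P-c_1\qquad\hbox{a.e.~on }Q.
\]
For a.e.~$\xi$, the function $P(\cdot,\xi)$ is Lipschitz and $P(T,\xi)=c_2$. It therefore solves (\ref{adj}), and coincides with $Y(\cdot,\xi)$.
\v

\noindent{\bf 4.} Replace $P$ by $Y$ in (\ref{min}). Both sides are continuous in $t$, so for a.e.~$\xi$ the inequality holds at all times. If $x\in\C^2$ they are continuous on $Q$, and it holds everywhere. Finally, on $]-\infty,\beta_0]$ the function $b\mapsto\lambda E(b)-Yb$ equals $-Yb$, which is nonincreasing by (\ref{Yf}). Its minimum over $\R$ is thus its minimum over $b\geq\beta_0$. This proves (\ref{PMP}).
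\endproof

\begin{remark}{\rm
If $c_1+c_2>0$, then $Y>0$ for $t<T$, and (\ref{min}) forces $\beta\geq\beta_0$ on $Q$. The values which we assigned to $\kappa$ below $\beta_0$ are then never used.}
\end{remark}

\begin{remark}{\rm
In \cite{BCS2}, the function $Y$ is interpreted as the price of clearing a unit of area. The identity $Y=P$ splits this price into three parts, displayed in (\ref{P}). A small inward displacement of the boundary saves terminal area, saves running area, and changes the length of the boundary on which the effort is paid. The last part is the term $\lambda E(\beta)\,\omega$.}
\end{remark}

\section{The problem with a bound on the total effort}
\label{s:4}

Given $M>0$, consider now the motions with $\Omega(0)=\Omega_0$, and the problem
\begin{equation}\label{CP}
\hbox{minimize}\quad c_1\int_0^T m_2\bigl(\Omega(t)\bigr)\,dt+c_2\,m_2\bigl(\Omega(T)\bigr)\qquad
\hbox{subject to}\quad \E(t)\leq M\ \hbox{ for all }t .
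\end{equation}
The following is Theorem~6.1 of \cite{BCS2}. Only step {\bf 1} of the previous proof needs a substitute.

\begin{theorem}\label{t:41}
Assume {\bf (A1)} and $c_1,c_2>0$. Let $t\mapsto\Omega(t)$ be an optimal solution of (\ref{CP}) which satisfies {\bf (A3)} with $x\in\C^2$, and let $Y$ be given by (\ref{adj}). Then $\E(t)=M$ for all $t\in[0,T]$, and there is a function $\lambda:[0,T]\to\,]0,+\infty[$ such that (\ref{PMP}) holds at every point of $Q$.
\end{theorem}

\noindent{\bf Proof.} {\bf 1.} For $h\in\C^1(Q)$, call $\ell(h)$ the right side of (\ref{VI}). Notice that $\ell(h)$ is linear in $h$, while $G_h(t)$ is convex in $h$ and continuous in $t$. Therefore
\[
K\doteq\Big\{(r,f)\in\R\times\C([0,T])\,;\ \ r>-\ell(h)\ \hbox{ and }\ f>\E+G_h-M\ \hbox{ on }[0,T],\ \hbox{ for some }h\Big\}
\]
is a nonempty, open convex set. It does not contain the origin. Otherwise, for the corresponding $h$ and small $\ve>0$, Lemma~\ref{l:21} would give
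\[
\E^\ve~\leq~(1-\ve)\,\E+\ve\,(\E+G_h)+\O(\ve^2)~\leq~M,
\]
and the cost would change by $-\ve\,\ell(h)+\O(\ve^2)<0$.

By the Hahn--Banach and Riesz theorems, there are a number $\theta$ and a finite measure $\mu$ on $[0,T]$, not both zero, such that $\theta r+\int f\,d\mu\geq0$ on $K$. Since one can increase $r$ and $f$ without leaving $K$, both $\theta$ and $\mu$ are nonnegative. Moreover,
\[
\int(\E+G_h-M)\,d\mu~\geq~\theta\,\ell(h)\qquad\hbox{for all }h\in\C^1(Q).
\]
The choice $h=0$ shows that $\mu$ is concentrated on the set $\{\E=M\}$. Hence
\begin{equation}\label{VImu}
\int G_h\,d\mu~\geq~\theta\,\ell(h)\qquad\hbox{for all }h\in\C^1(Q).
\end{equation}

\noindent{\bf 2.} Take $h=\psi(t)\,(\beta_0-\beta)$, with $\psi\in\C^1([0,T];[0,1])$. Then $E(\beta+h)\leq(1-\psi)E(\beta)$ and $|X|\leq C\int_0^T\psi\,dt$. From (\ref{VImu}) we obtain
\[
M\int\psi\,d\mu~=~\int\psi\,\E\,d\mu~\leq~C'\int_0^T\psi\,dt,
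\]
with $C,C'$ independent of $\psi$. Thus $d\mu=\lambda(t)\,dt$ for a bounded measurable function $\lambda\geq0$, and (\ref{VImu}) is the inequality (\ref{VI}) with constants $\theta c_1,\theta c_2$.

Steps {\bf 2} and {\bf 3} in the proof of Theorem~\ref{t:31} require no further property of $\lambda$, and the functions $h$ used there are now $\C^1$. Hence (\ref{min}) and (\ref{key}) hold almost everywhere, with $P=\theta Y$. If $\theta=0$, integrating (\ref{key}) over the boundary gives $M\lambda=\lambda\E=0$ a.e., so that $\mu=0$ as well. This is excluded, and we can normalize $\theta=1$.
\v

\noindent{\bf 3.} By continuity in $\xi$, for a.e.~$t$ the inequality (\ref{min}), with $P=Y$, holds for all $\xi\in S$. Approximate any other time $t$ by a sequence of such times $t_k$ along which $\lambda(t_k)$ converges, and redefine $\lambda(t)$ as the limit. Then (\ref{min}) holds on all of $Q$, and (\ref{PMP}) follows as before.

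Since $Y>0$ by (\ref{Yf}), the function $b\mapsto-Yb$ has no minimum. Hence $\lambda(t)>0$ for every $t$. Recalling that $\lambda\,dt$ is concentrated on $\{\E=M\}$, we conclude that $\E=M$ almost everywhere, and by continuity everywhere.
\endproof

\end{document}
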